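# The Price of Ignorance in Online Committee Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A recruiter who fills a representative committee online must accept or reject each volunteer on the spot, usually without knowing how the volunteers' features are distributed. We measure the cost of this ignorance for i.i.d. volunteers. We compare the expected number of volunteers screened by an algorithm that knows nothing about the distribution with that of the optimal online policy that knows it. Both must meet the same quotas with probability one. For $d$ binary features and $K$ seats, the best worst-case ratio is $O(d\min\{d,\log K\}/\log d)$, and this is tight up to a factor $O(\log d)$. It is thus polynomial in $d$, although there are $2^d$ types of volunteers. For general selection problems with $N$ states, in which a candidate can always be rejected without changing the state, the best worst-case ratio is $(1+o(1))\log N/\log\log N$. The upper bounds rest on an exact identity: a simple counting rule, run on rejected volunteers, solves the Bellman equation of the true distribution with Gamma-distributed screening costs.

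## 1 Introduction

The organisers of a citizens' assembly set quotas on gender, age, region and other features, and then look for people who jointly meet them. When recruitment is online, each acceptance restricts who can fill the remaining seats. A poor early choice may leave a last seat that almost nobody fits. Which choices are poor depends on the joint distribution $p$ of features among volunteers, which organisers rarely know.

Do et al. [2021] introduced this problem and asked what it costs not to know $p$. They studied two strategies that do not use $p$. Their greedy strategy enforces the quotas, but can be arbitrarily slow even with two features. Their reinforcement learning strategy meets the targets only approximately. Its bounds become informative once the number of people screened exceeds the number of feature combinations, which is exponential in the number of features. This leaves open whether a recruiter who must meet the quotas can come close to one who knows $p$.

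We answer this question in the worst case over distributions. The *price of ignorance* is the smallest factor within which one algorithm can match, for every $p$, the expected number of volunteers screened by the best online policy for $p$. For $d$ binary features and $K$ seats, its worst-case value is $d\min\{d,\log K\}$, up to factors polylogarithmic in $d$. The upper bound holds for any constraint on the feature counts, including exact quotas. It requires only that the constraint can be met by types in the support of $p$.

The algorithm never estimates $p$. It first watches volunteers and works backwards from the acceptable committees. A partial committee is *certified* once $L$ volunteers have been seen who would each have extended it to one already certified. When the empty committee is certified, recruitment begins, and a volunteer is accepted if this leads to a partial committee that was certified earlier. The rule applies to any selection problem with $N$ states in which rejection leaves the state unchanged. On that class it attains the optimal worst-case ratio, including the leading constant.

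Section 2 reviews related work, and Section 3 gives the model and the main theorem. Sections 4 and 5 treat known and unknown $p$. Section 6 presents the lower bounds and Section 7 concludes. Proofs are in the appendix.

## 2 Related work

**Representative committees and sortition.** Lang and Skowron [2018] study multi-attribute proportional representation when all candidates are known. Flanigan et al. [2020] draw a panel from a pool of volunteers while correcting for self-selection. Both settings are offline. Hu et al. [2025] study diverse online selection, but their objective is the diversity achieved and not the number of people screened. We use the model of Do et al. [2021]. Over $T$ steps and with a type space $\mathcal X$, their learning strategy has regret and constraint violation $\tilde O(\sqrt{|\mathcal X|T})$. Our guarantee is multiplicative, allows no violation, and is relative to the best adaptive policy. It does not supersede theirs when $T$ is much larger than $|\mathcal X|$ and approximate representation suffices.

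**Learning online policies from samples.** Guo et al. [2021], Russo et al. [2021] and Jin et al. [2024] bound the number of samples needed to approach optimal stopping and pricing rules. Our problem is also a Markov decision process with exogenous inputs. For these, Wan et al. [2024] give episodic regret bounds in terms of an effective dimension of the input, and Pla et al. [2026] give minimax PAC bounds. These works concern a given horizon or discount factor. Here there is a single run, every sample is paid for, the duration of the optimal policy is unknown, and one mistake can have unbounded cost.

**Techniques.** Our Bellman equation has the form used by Spiess and Florian [1989] for transit networks, which they solve backwards from the destination with known rates. Sampling until a fixed number of successes is a classical way to control relative error [Dagum et al., 2000]. Huber [2017] observed that a Poisson clock gives this error a Gamma law that does not depend on the unknown mean. Our Lemma 2 extends his observation from one mean to a whole dynamic program. Jin et al. [2024] also use martingales to control the errors of a backward induction. Our lower bound for large committees uses fingerprints [Karp and Rabin, 1987] and the coefficient reduction of Knop et al. [2019].

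## 3 Formal setting

### 3.1 Problem definition

There are $d$ features, and feature $i$ takes $D_i\ge2$ values. The *type* of a candidate is an element of $\mathcal X=[D_1]\times\dots\times[D_d]$. Let $\tilde d=\sum_i(D_i-1)$. Types are drawn i.i.d. from a distribution $p$, which need not have full support. Each candidate is accepted or rejected immediately and irrevocably. Logarithms are natural unless a base is shown.

The *state* of a partial committee records its size and the number of members with each value of each feature. A *committee problem* specifies a size $K$ and a set of *acceptable* states of size $K$. Examples are a bound on the representation loss, lower and upper quotas, and *exact quotas*, for which only one state is acceptable. The agent must reach an acceptable state, and minimises the expectation of the number $\tau$ of candidates screened.

We also use a more general model. A *selection problem* has a finite type space $\mathcal X$, a finite set of states, an initial state $s_0$, sets of states $A(s,x)$, and penalties $\phi(s)\in[0,\infty]$. In state $s$ the agent has two choices:

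- stop and pay $\phi(s)$;
- pay $1$ to see a candidate $x\sim p$, and then stay in $s$ or move to any state of $A(s,x)$.

Its cost is $\mathbb E[\tau+\phi(s_\tau)]$. In a committee problem, $A(s,x)$ contains the state obtained by adding $x$ if a seat is free. The penalty is $0$ on acceptable states and $\infty$ elsewhere. Finite penalties can express a trade-off between screening and representation loss.

### 3.2 The price of ignorance

Let $\mathrm{OPT}(p)$ be the least cost of an online policy that knows $p$. The *price of ignorance* of a problem is

$$\inf_{\mathrm{ALG}}\ \sup_{p\,:\,0<\mathrm{OPT}(p)<\infty}\ \frac{\mathrm{cost}(\mathrm{ALG},p)}{\mathrm{OPT}(p)},$$

where ALG ranges over randomised algorithms that know the problem but not $p$.

**Example 1 (pairs).** Take $d$ binary features and $K=2$, and require one member with each value of each feature. The committee must consist of a type $x$ and its complement $\bar x$. If $p$ is uniform, then $\mathrm{OPT}(p)=2^d+1$, whereas a complementary pair appears among the first $O(2^{d/2})$ candidates on average. An offline benchmark would thus charge an exponential factor even to an agent who knows $p$. The online benchmark isolates the cost of not knowing it.

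Let $\mathrm{PoI}(d,K)$ be the largest price of ignorance of a committee problem with at most $d$ binary features and at most $K$ seats.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $d,K\ge2$,*

$$c\,\frac{d\min\{d,\log K\}}{\log^2 d}\ \le\ \mathrm{PoI}(d,K)\ \le\ C\,\frac{d\min\{d,\log K\}}{\log d}.$$

*Moreover, $\mathrm{PoI}(d,2)=(1+o(1))\,d/\log_2 d$ as $d\to\infty$. Both lower bounds hold for exact quotas.*

Theorem 1 follows from Theorems 2 to 5 below (Appendix B.7).

## 4 $p$ is known: dynamic programming strategy

Let $V(s)$ be the optimal cost from state $s$. Call $s$ *live* if $V(s)<\infty$. Equivalently, a state of finite penalty can be reached from $s$ using types in the support of $p$.

For a function $f$ from states to $[0,\infty]$, write $f(s,x)=\min_{s'\in A(s,x)}f(s')$, with $\min\emptyset=\infty$. When $f(s)<\infty$, let

$$\Delta f(s)=\sum_x p(x)\,\big(f(s)-f(s,x)\big)^+ .$$

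This is the expected decrease in $f$ offered by one candidate. A policy is *$f$-descending* if it moves to a minimiser of $f$ in $A(s,x)$ when $f(s,x)<f(s)$, and rejects otherwise.

**Lemma 1.** *Consider a policy with $\mathbb E\tau<\infty$ that visits only states where $f$ is finite. Let $\mu(s)$ be the expected number of candidates it screens in state $s$. Then*

$$f(s_0)\le\sum_s\mu(s)\,\Delta f(s)+\mathbb E f(s_\tau),$$

*with equality if the policy is $f$-descending. If $f(s_0)<\infty$, an $f$-descending policy that screens only where $\Delta f>0$ always has $\mathbb E\tau<\infty$.*

On live states, the Bellman equation reads $V(s)=\min\{\phi(s),\,1+V(s)-\Delta V(s)\}$. Hence

$$\Delta V(s)\le1,\qquad\text{with equality if }V(s)<\phi(s).\tag{1}$$

By Lemma 1, the $V$-descending policy $\pi^*$ that stops when $V=\phi$ is optimal from every live state.

*Remark.* Allowing occasional failure barely helps the benchmark. In a committee problem with $\mathrm{OPT}(p)<\infty$, a policy that may give up, and succeeds with probability $\gamma$, screens at least $\gamma\,\mathrm{OPT}(p)$ candidates on average. To see this, apply Lemma 1 to $f=\min\{V,\mathrm{OPT}(p)\}$, which satisfies $\Delta f\le1$ everywhere.

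## 5 $p$ is unknown: witness strategy

### 5.1 The algorithm

The algorithm has an integer threshold $L_s\ge1$ and an *exit time* $\theta(s)$ for each state. By default, $L_s=L$ and $\theta(s)=a\phi(s)$ for two parameters $L$ and $a>0$.

> **Algorithm 1: Witness**
>
> *Observation phase.* Simulate a Poisson process $t_1<t_2<\cdots$ of rate one. At time $t_k$, screen a candidate $x_k$ and reject them.
>
> 1. Candidate $k$ is a *witness* for $s$ if $A(s,x_k)$ contains a state certified strictly before $t_k$.
> 2. State $s$ is *certified* when it receives its $L_s$-th witness, or at time $\theta(s)$ if that is earlier. Call this time $\sigma(s)$.
> 3. The phase ends at time $\sigma(s_0)$.
>
> *Selection phase.* From $s_0$, follow the $\sigma$-descending policy on new candidates. Stop at the first state with $\sigma(s)=\theta(s)$.

States not certified by time $\sigma(s_0)$ are never entered. For the analysis, we continue the observation phase forever on fictitious independent candidates, which defines $\sigma$ everywhere.

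In a committee problem the default exit times are $0$ or $\infty$, so the clock affects no decision. With $L=1$, the observation phase ends as soon as the candidates seen contain an acceptable committee. Each candidate requires one pass over the states. Like dynamic programming, the algorithm may therefore take time exponential in $\tilde d$.

We call exit times *admissible* if each $\theta(s)$ is a stopping time of the observation phase that is almost surely finite when $\phi(s)<\infty$, and almost surely infinite when $s$ is not live. The default ones are admissible. We write $\mathrm{Gamma}(k)$ for the law of a sum of $k$ independent exponential variables of mean one.

**Lemma 2.** *Fix any $p$ and admissible exit times. Almost surely, $\sigma$ is finite exactly on the live states. For each live $s$ there is a random variable $G_s\sim\mathrm{Gamma}(L_s)$ such that, almost surely,*

$$\Delta\sigma(s)\le G_s,\qquad\text{with equality if }\sigma(s)<\theta(s).\tag{2}$$

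Compare (2) with (1). The operator $\Delta$ uses the true distribution. So $\sigma$ is the exact value function under $p$ when screening in state $s$ costs $G_s$ and stopping costs $\theta(s)$. The $G_s$ are dependent, but their individual laws do not depend on $p$.

The reason is that witnesses for $s$ arrive at rate $p\{x:\sigma(s,x)<t\}$ at time $t$. The integral of this rate up to time $\sigma(s)$ is $\Delta\sigma(s)$.

### 5.2 Theoretical guarantees

**Theorem 2.** *Consider a selection problem with at most $N$ states. Let $L\ge3$ be an integer and let $a>0$ satisfy $Na^L\le L!$. For every $p$,*

$$\mathrm{cost}(\mathrm{Witness},p)\le\Big(1+\frac2a\Big)L\cdot\mathrm{OPT}(p).$$

*In particular, the price of ignorance is at most $(1+o(1))\log N/\log\log N$ as $N\to\infty$.*

The proof applies Lemma 1 to $\sigma$ twice. Along the optimal policy, it bounds the length of the observation phase. Along the learnt policy, it bounds the length of the selection phase. The bound does not involve the number of types or their probabilities, and the algorithm needs no estimate of $\mathrm{OPT}(p)$.

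A committee problem has at most $(K+1)^{\tilde d+1}$ states, so Theorem 2 gives a bound that grows with $K$. The next result shows that the price stops growing once $K$ reaches $|\mathcal X|$.

**Theorem 3.** *Every committee problem has price of ignorance*

$$O\!\left(\frac{\tilde d\,\log\min\{K+1,|\mathcal X|\}}{\log(\tilde d+1)}\right).$$

This uses the fact that members can be recruited in any order. Frequent types can be left until the end, so only partial committees made of rare types need witnesses. Appendix A describes the resulting variant of Witness.

## 6 Lower bounds

The leading constant in Theorem 2 is optimal, already for two seats.

**Theorem 4.** *The problem of Example 1 has price of ignorance at least $(1-o(1))\,d/\log_2d$ as $d\to\infty$. Consequently, the largest price of ignorance of a selection problem with at most $N$ states is $(1+o(1))\log N/\log\log N$.*

In the hard distributions, a few types are more frequent than the others. An informed agent first accepts the complement of a frequent type. An uninformed agent must wait until the frequent types stand out from the chance repetitions of the rest.

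One might suspect that the factor $\log K$ comes only from counting states. It is in fact necessary.

**Theorem 5.** *For all large enough $d$ and all $K\ge d^6$, some problem with exact quotas, at most $d$ binary features and at most $K$ seats has price of ignorance $\Omega\big(d\min\{d,\log K\}/\log^2d\big)$.*

In the construction, members called *writers* store a long word in the feature counts. Rare members called *readers* each carry a short fingerprint of a secret word, and fit the committee only if the stored word matches it.

The difficulty is that an uninformed agent could accept the readers first and then write any word that matches them. We prevent this with a random checksum of the writers, of which each reader fixes one bit. Once all the readers are seated, the last writer becomes very hard to find. The agent must therefore finish writing before it has all its readers, and for that it must learn the secret.

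## 7 Conclusion

With i.i.d. volunteers and binary features, not knowing their distribution costs a factor polynomial in the number of features, whatever the quotas and the committee size. We determined the worst-case factor asymptotically for two seats and for general selection problems, and within $O(\log d)$ for all committee sizes. Closing this gap is open. So is identifying the quota systems for which the same guarantee is achievable in polynomial time.

## A Details of the algorithm for large committees

Let $n=|\mathcal X|$, $m=\lceil\log n\rceil+3$ and $z=\tilde d+1$. Write $|s|$ for the size of state $s$, and $n_t(x)$ for the number of candidates of type $x$ observed by time $t$. A *plan* for $s$ is a vector $u\in\mathbb Z_{\ge0}^{\mathcal X}$ such that adding $u_x$ members of each type $x$ to $s$ gives an acceptable state.

> **Algorithm 2: Witness with plans**
>
> 1. Set $L_s=\ell(|s|)$, where $\ell(k)=\big\lceil 3z+(\tilde d+2)\log(k+3)/\log z\big\rceil$.
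> 2. Let $\theta(s)$ be the first time $t$ at which some plan $u$ for $s$ satisfies $n_t(x)\ge m u_x$ for all $x$.
> 3. Run Algorithm 1 with these thresholds and exit times. Let $\hat s$ be its final state.
> 4. Take a plan $u$ that attains $\theta(\hat s)$, and accept the next $u_x$ candidates of each type $x$.

These exit times are admissible. An acceptable state has the plan $u=0$, and any state with a plan made of types in the support of $p$ is live.

## B Proofs

We write $\|Y\|_2=(\mathbb EY^2)^{1/2}$. We repeatedly use optional stopping: the expected number of points of a Poisson process up to a stopping time equals its rate times the expectation of that time.

### B.1 Proof of Lemma 1

When the policy screens $x$ in state $s$, the value of $f$ decreases by at most $(f(s)-f(s,x))^+$, with equality if the policy is $f$-descending. The candidate is independent of the past. Summing over the first $\tau\wedge k$ steps gives

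$$f(s_0)-\mathbb Ef(s_{\tau\wedge k})\le\mathbb E\sum_{t<\tau\wedge k}\Delta f(s_t),$$

with equality in the descending case. There are finitely many states, so $f$ is bounded on those visited and we may let $k\to\infty$. For the last claim, the equality gives $\mathbb E[\tau\wedge k]\le f(s_0)/\min\Delta f$, where the minimum is over the states in which the policy screens. ∎

### B.2 Proof of Lemma 2

Almost surely, only types in the support of $p$ appear, and each appears infinitely often.

Suppose that some state that is not live is certified, and take one certified earliest. It has a witness, which leads to a state certified earlier and therefore live. This makes the state itself live, a contradiction.

Conversely, states of finite penalty are certified. If $A(s,x)$ contains a certified state for some $x$ in the support, then $s$ receives infinitely many witnesses. By induction on the distance to a state of finite penalty, every live state is certified.

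Fix a live $s$. Suppose first that no $x$ in the support has a live state in $A(s,x)$. Then $\sigma(s)=\theta(s)$ and $\Delta\sigma(s)=0$, so any $\mathrm{Gamma}(L_s)$ variable serves as $G_s$.

Otherwise, count all witnesses for $s$, including those arriving after $\sigma(s)$. Their number up to time $t$ is

$$\sum_x\int_0^t\mathbf 1\{\sigma(s,x)<t'\}\,dn_{t'}(x).$$

The $n_t(x)$ are independent Poisson processes of rates $p(x)$. Certification times are stopping times, so the integrands are adapted and left-continuous, hence predictable. The compensator of the witness count is therefore

$$\Lambda_s(t)=\sum_xp(x)\,\big(t-\sigma(s,x)\big)^+ .$$

It is continuous and tends to infinity almost surely.

We use the time change theorem [Meyer, 1971; Brown and Nair, 1988]: *if a simple counting process has a continuous compensator $\Lambda$ with $\Lambda(\infty)=\infty$ almost surely, then the values of $\Lambda$ at its jump times form a Poisson process of rate one.*

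Let $w$ be the time of the $L_s$-th witness. By this theorem, $G_s=\Lambda_s(w)$ has law $\mathrm{Gamma}(L_s)$. Since $\Delta\sigma(s)=\Lambda_s(\sigma(s))$ and $\sigma(s)=\min\{w,\theta(s)\}$, we obtain (2). ∎

### B.3 Proof of Theorem 2

**Lemma 3.** *Suppose that $s_0$ is live, the exit times are admissible, $L_s\ge3$ for all $s$, and $\sum_s a^{L_s}/L_s!\le1$. Let $\hat\tau$ be the total number of candidates screened by Algorithm 1, and $\hat s$ its final state. Then*

$$\mathbb E\big[\hat\tau+\theta(\hat s)/a\big]\le\mathbb E\sigma(s_0)+\frac{\sqrt3}{a}\,\|\sigma(s_0)\|_2 .$$

*Proof.* The observation phase screens $\mathbb E\sigma(s_0)$ candidates on average.

Let $Y=\max\{1,\max_s a/G_s\}$, where $s$ ranges over live states. A $\mathrm{Gamma}(k)$ variable is at most $y$ with probability at most $y^k/k!$. So for $y\ge1$,

$$\mathbb P[Y>y]\le\sum_s\frac{(a/y)^{L_s}}{L_s!}\le y^{-3}.$$

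Hence $\mathbb EY^2\le1+\int_1^\infty2y^{-2}\,dy=3$.

Condition on the whole observation stream, and write $\mathbb E'$ for the conditional expectation. The selection phase screens only in states with $\sigma(s)<\theta(s)$, where $\Delta\sigma(s)=G_s\ge a/Y$. If $\tau_2$ is its length, Lemma 1 gives

$$\sigma(s_0)\ \ge\ \frac aY\,\mathbb E'\tau_2+\mathbb E'\theta(\hat s)\ \ge\ \frac aY\,\mathbb E'\big[\tau_2+\theta(\hat s)/a\big].$$

Multiply by $Y/a$, take expectations and apply the Cauchy–Schwarz inequality. ∎

To prove the theorem, we may assume that $s_0$ is live. Run $\pi^*$ on an independent stream. Let $\mu(s)$ be as in Lemma 1 and let $\bar\phi$ be its expected penalty, so that $\mathrm{OPT}(p)=\sum_s\mu(s)+\bar\phi$. This policy visits only live states. Lemmas 1 and 2, with $\sigma\le a\phi$, give

$$\sigma(s_0)\le\sum_s\mu(s)G_s+a\bar\phi .$$

The weights $\mu(s)$ are deterministic. Also $a\le L$, because $a^L\le L!$. We have $\mathbb EG_s=L$ and $\|G_s\|_2=\sqrt{L(L+1)}\le2L/\sqrt3$. By linearity and the triangle inequality,

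$$\mathbb E\sigma(s_0)\le L\cdot\mathrm{OPT}(p),\qquad\|\sigma(s_0)\|_2\le\frac{2L}{\sqrt3}\,\mathrm{OPT}(p).$$

Lemma 3 now gives the first claim, since $\theta/a=\phi$.

For the second, fix $\eta>0$ and take $a=\log\log N$ and $L=\lceil(1+\eta)\log N/\log\log N\rceil$. Then

$$\log(L!/a^L)\ge L\log\frac{L}{ea}=(1+\eta-o(1))\log N,$$

so $Na^L\le L!$ for large $N$. ∎

### B.4 Proof of Theorem 3

We use the notation of Appendix A. There are at most $(k+1)^{\tilde d}$ states of size $k$. Theorem 2 with $a=1$ and $N=(K+1)^z$ gives the bound $O(\tilde d\log(K+1)/\log z)$. It remains to show that Algorithm 2 achieves $O(\tilde d\log n/\log z)$. Let $T=\mathrm{OPT}(p)<\infty$.

**Lemma 4.** *For a stream with a Poisson clock of rate one, let $Z\ge1$ be the least number with the following property: for all $x$ in the support and all $k\ge m$, the $k$-th candidate of type $x$ arrives between times $k/(Zp(x))$ and $Zk/p(x)$. Then $\|Z\|_2\le9$.*

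*Proof.* That arrival time, multiplied by $p(x)$, is a $\mathrm{Gamma}(k)$ variable $\Gamma$. For $y\ge1$ we have $\mathbb P[\Gamma<k/y]\le(k/y)^k/k!\le(e/y)^k$. Chernoff's bound gives $\mathbb P[\Gamma>ky]\le(ye^{1-y})^k\le(e/y)^k$. For $y\ge e^2$, a union bound yields

$$\mathbb P[Z>y]\le4n(e/y)^m\le4(e/y)^3.$$

Thus $\mathbb EZ^2\le e^4+8e<81$. ∎

Let $r(u)=\max_{x:u_x>0}u_x/p(x)$, with $r(0)=0$. The definition of $Z$ has two consequences.

- **(Z1)** By time $Zm\,r(u)$, at least $mu_x$ candidates of each type $x$ have arrived.
- **(Z2)** If $n_t(x)\ge m$, then $n_t(x)\le Ztp(x)$.

**The cost is $O(\|\sigma(s_0)\|_2)$.** Since $L_s\ge3z$,

$$L_s!\ge(L_s/e)^{L_s}\ge z^{L_s}\ge(|s|+3)^{\tilde d+2}.$$

So $\sum_s1/L_s!\le\sum_{k\ge0}(k+3)^{-2}<1$. By Lemma 3 with $a=1$, step 3 screens at most $(1+\sqrt3)\|\sigma(s_0)\|_2$ candidates on average.

The plan $u$ of step 4 is found by time $\theta(\hat s)\le\sigma(s_0)$, so (Z2) gives $m\,r(u)\le Z\sigma(s_0)$. Give the new candidates of step 4 their own Poisson clock. By (Z1) and Lemma 4, given $u$, this step screens at most $9m\,r(u)$ candidates on average. Its expected length is therefore at most $81\|\sigma(s_0)\|_2$.

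**A comparison policy.** Call a type *rare* if $p(x)<m/T$. On an independent stream, simulate $\pi^*$ until it stops, after $\tau$ candidates. Among the candidates it accepts, really accept only the rare ones. The others form a plan $u$ for the final state $s_\tau$ of this new policy, and every state visited is live.

Let $s_t^*$ be the states of the simulation. Since $V$ does not increase along them,

$$\mathbb E[\tau(\tau+1)]=2\,\mathbb E\sum_{t=0}^{\tau-1}(\tau-t)=2\,\mathbb E\sum_{t=0}^{\tau-1}V(s^*_t)\le2T^2.$$

Give this stream an independent Poisson clock $t'_1<t'_2<\cdots$, and let $Z'$ be its variable from Lemma 4. Then $\mathbb E(t'_\tau)^2=\mathbb E[\tau(\tau+1)]\le2T^2$.

By (Z2), $u_x\le\max\{m,\,Z't'_\tau p(x)\}$. As $u$ contains no rare type, $r(u)\le T+Z't'_\tau$. Hence $\mathbb E\,r(u)\le T+9\sqrt2\,T\le14T$.

**Bounding $\sigma(s_0)$.** By (Z1) for the observation stream, $\sigma(s_\tau)\le\theta(s_\tau)\le Zm\,r(u)$. Lemmas 1 and 2, applied to the comparison policy, give

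$$\sigma(s_0)\le\sum_s\mu(s)G_s+14\,mTZ .$$

Therefore

$$\|\sigma(s_0)\|_2\le2\sum_s\mu(s)L_s+126\,mT .$$

Let $J$ be the number of rare candidates among the $\tau$ screened. Wald's identity gives $\mathbb EJ\le T\cdot nm/T=nm$. Every visited state has size at most $J$, so

$$\sum_s\mu(s)L_s\le\mathbb E[\tau\,\ell(J)]\le\sqrt2\,T\,\|\ell(J)\|_2 .$$

The function $\log^2$ is concave on $[3,\infty)$, so $\|\log(J+3)\|_2\le\log(nm+3)=O(\log n)$. Altogether,

$$\|\sigma(s_0)\|_2=O\Big(T\Big(z+m+\frac{\tilde d\log n}{\log z}\Big)\Big).$$

The last term dominates up to a constant, because $z\le n$ and $\log z\le\tilde d$. ∎

### B.5 Proof of Theorem 4

Let $n=2^d$, and let $M$ be the power of two in $[\log n,2\log n)$. Split the $n/2$ types with a given value of the first feature into $M^2$ blocks of size $b=n/(2M^2)$. In each block $k$, choose a type $h_k$ independently and uniformly. Give these types weight $M$ and all others weight $1$. Let $p$ be proportional to the weights. Their total $w$ does not depend on the choices.

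An informed agent can wait for any $\bar h_k$, and then for the matching $h_k$. Hence

$$\mathrm{OPT}(p)\le w/M^2+w/M=(1+o(1))\,w/M .$$

Fix $\eta\in(0,1)$, and let $\ell=(1-\eta)\log n/\log M$ and $m=\lfloor\ell w/M\rfloor$. We show that any algorithm finishes within $m$ steps with probability $o(1)$. Probabilities include the choice of the $h_k$. Let $E_k$ be the event that the first accepted candidate is among the first $m$ and has type $\bar h_k$.

The number $C_k$ of occurrences of $h_k$ among the first $m$ candidates is binomial with mean at most $\ell$. Thus $\mathbb P[C_k>(1+\eta)\ell]\le e^{-\eta^2\ell/3}$.

Consider a second experiment, in which the $h_j$ are chosen as before but the extra weight $M-1$ of $h_k$ is spread evenly over block $k$. The candidates are then independent of $h_k$, so $E_k$ has probability at most $1/b$. On the first $m$ candidates, the likelihood ratio of the first experiment to the second is at most $M^{C_k}$. Hence, in the first experiment,

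$$\sum_k\mathbb P[E_k]\le M^2\Big(e^{-\eta^2\ell/3}+\frac{M^{(1+\eta)\ell}}{b}\Big)=M^2e^{-\eta^2\ell/3}+2M^4n^{-\eta^2}=o(1).$$

If a candidate is accepted within $m$ steps and no $E_k$ occurs, the required complement has weight $1$. It appears in the next $m$ steps with probability at most $m/w\le\ell/M=o(1)$.

The expected cost is thus at least $(1-o(1))m$ on average over the $h_k$, and hence for some choice of them. The ratio to $\mathrm{OPT}(p)$ is at least $(1-\eta-o(1))\log n/\log\log n$. As $\eta$ is arbitrary, the first claim follows.

A two-seat problem needs only $2^d+2$ states: merge the acceptable full states and delete the other full states. Taking $d=\lfloor\log_2(N-2)\rfloor$ and using Theorem 2 gives the second claim. ∎

### B.6 Proof of Theorem 5

We first recall how to express linear equations by quotas. The construction is that of Knop et al. [2019, Lemma 8], and we repeat it to track the number of seats. The *width* of an equation with integer coefficients is the least integer $h\ge1$ such that all its coefficients have absolute value below $2^h$.

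**Lemma 5.** *Consider a solvable system in nonnegative integers $(n_y)$, consisting of $\sum_yn_y=U$ and further integer equations of total width $H$ with nonnegative right-hand sides. There is a problem with exact quotas, at most $4H+1$ binary features and $(2H+1)U+1$ seats, together with a type for each label $y$ and for some auxiliary labels, with the following property. A multiset with $n_y$ members of each label $y$ can be completed by auxiliary members into an acceptable committee if and only if $(n_y)$ solves the system.*

*Proof.* Take an equation of width $h$ and add $2^h$ times the equation $\sum_yn_y=U$. This gives $\sum_yc_yn_y=b$ with $0\le c_y<2^{h+1}$. Let $c_{y,k}$ be the binary digits of $c_y$. Let $b_k$ be the binary digits of $b$ for $k<h$, and let $b_h=\lfloor b/2^h\rfloor$.

By binary addition, the equation holds if and only if there are carries $\gamma_1,\dots,\gamma_h\in\{0,\dots,U\}$ with

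$$\sum_yc_{y,k}n_y+\gamma_k=b_k+2\gamma_{k+1}\qquad(0\le k\le h),$$

where $\gamma_0=\gamma_{h+1}=0$. For $1\le k\le h$, add unknowns $\gamma'_k,\gamma''_k$ and the equations $\gamma_k+\gamma'_k=U$ and $\gamma_k+\gamma''_k=U$. Replace $2\gamma_k$ on the right-hand side by $2U-\gamma'_k-\gamma''_k$, and move these unknowns to the left.

Doing this for every equation leaves at most $4H+1$ equations, all with coefficients in $\{0,1\}$. In any solution the unknowns sum to at most $(2H+1)U$. Read each equation as a feature with its quota, and each unknown as a label whose type is its column. A last auxiliary label, of type zero, fills the remaining seats. ∎

Distinct labels may share a type. We let the agent see labels. This can only help an uninformed algorithm. It does not change $\mathrm{OPT}$, since an informed policy can draw the label at random given the type.

**Writers and readers.** For a small absolute constant $c_0\le1/3$, set

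$$q=\lfloor c_0d\rfloor,\quad B=\min\{\lfloor\sqrt K\rfloor,2^q\},\quad W=qB,\quad R=2\lceil5\log_2d\rceil,\quad M=2^RW,\quad Q=d^5 .$$

Fix $Q$ primes in $(Q,Q^2]$, which exist for large $d$. A *test* $g=(P,\alpha)$ consists of one of these primes and some $\alpha\in[Q]$. For a word $v\in\{0,\dots,W\}^q$, let $g(v)=\sum_{j=1}^q\alpha^jv_j\bmod P$.

If $v\ne v'$, at most $\log_2W\le2q$ primes divide all coordinates of $v-v'$. For every other prime, at most $q$ values of $\alpha$ give $g(v)=g(v')$. Hence

$$\text{at most a fraction }3q/Q\le d^{-4}\text{ of the tests satisfy }g(v)=g(v').\tag{3}$$

A *writer* is a label $(j,z)$ with *register* $j\in\{0,\dots,q\}$ and $z\in\{0,\dots,M-1\}$. A *reader* is a label $(r,\beta,g,c)$ with *index* $r\in[R]$, a bit $\beta$, a test $g=(P,\alpha)$ and $c\in\{0,\dots,P-1\}$.

A multiset of writers has a *word* $v$, where $v_j$ is the number of writers in register $j\ge1$. It also has a *checksum*, the sum of the $z$ modulo $M$. A multiset of writers and readers is *valid* if:

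- **(V1)** it has exactly $W$ writers and exactly $R/2$ readers, and the readers have distinct indices;
- **(V2)** the checksum is below $2^R$, and its $r$-th bit is $\beta$ for every reader $(r,\beta,g,c)$;
- **(V3)** $g(v)=c$ for every reader $(r,\beta,g,c)$.

**Expressing validity by quotas.** A *summary* is a tuple $\lambda=(\delta_r,\beta_r,g_r,c_r)_{r\in[R]}$ in which each $(r,\beta_r,g_r,c_r)$ is a reader, $\delta_r\in\{0,1\}$ and $\sum_r\delta_r=R/2$. Number the readers with distinct integers of $O(\log d)$ bits. Identify the summaries with distinct integers of $O(\log^2d)$ bits.

We add two kinds of labels. A *referee* is a summary $\lambda$. A *checker* is a triple $(\lambda',j,e)$ consisting of a summary, a register and bits $e_0,\dots,e_R$. Let $\mathbf 1_j$ be the $j$-th unit word, with $\mathbf 1_0=0$. We impose the following equations, in which unprimed summary entries are the referee's and primed ones are the checker's.

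1. There is one referee and there are $W$ writers. Each register has as many checkers as writers.
2. For each $r$, there are $\delta_r$ readers of index $r$, and their numbers sum to $\delta_r$ times the number of $(r,\beta_r,g_r,c_r)$.
3. $\sum_{\text{checkers}}\lambda'=W\lambda$ and $\sum_{\text{checkers}}(\lambda')^2=W\lambda^2$.
4. $\sum_{\text{writers}}z-M\sum_{\text{checkers}}e_0=\sum_r2^{r-1}\beta_r$.
5. For each $r$, $\sum_{\text{checkers}}\big(g'_r(\mathbf 1_j)-e_rP'_r\big)=c_r$, where $P'_r$ is the prime of $g'_r$.

There is exactly one referee, so any function of its summary is linear in the label counts. We move these terms to the left. The equations imply that the total count is $U=2W+R/2+1$.

Consider a solution. Items 1 and 2 give (V1) and show that the readers are those listed in $\lambda$ with $\delta_r=1$. Item 3 gives $\sum(\lambda'-\lambda)^2=0$, so every checker carries $\lambda$. Items 4 and 5 then give (V2) and (V3).

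Conversely, take a valid multiset. List its readers in $\lambda$ with $\delta_r=1$. For each unused index $r$, set $\delta_r=0$, let $\beta_r$ be the $r$-th bit of the checksum, choose any $g_r$, and set $c_r=g_r(v)$. Add the referee $\lambda$ and, for each writer, a checker carrying $\lambda$ in the same register. The quotients required in items 4 and 5 lie between $0$ and $W$, so the bits $e$ can be chosen to satisfy them.

The total width is $O(q+\log W+R\log d)=O(q+\log^2d)$. For small $c_0$ and large $d$, Lemma 5 gives a problem with at most $d$ features and $K'=O(dW)=O(d^2\sqrt K)$ seats. Since $K\ge d^6$, we have $K'\le K$.

Call all labels other than writers and readers *helpers*. We have shown that a multiset of writers and readers can be completed by helpers into an acceptable committee exactly when it is valid.

**The distributions.** Choose a secret $\omega$ uniformly in $\{0,\dots,B-1\}^q$. Labels arrive as independent Poisson processes with these rates:

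| Label | Rate |
|---|---|
| each writer | $2^{-R}$ |
| each reader with $c=g(\omega)$ | $Q^{-2}$ |
| each other reader | $0$ |
| each helper | $K'$ |

The sequence of candidates is i.i.d., and the total rate does not depend on $\omega$. By optional stopping, it suffices to compare expected completion times. Readers with a given pair $(r,\beta)$ arrive at rate $1$, so readers arrive at total rate $2R$.

**An informed agent needs expected time at most 4.** It writes the word $\omega$, placing the surplus writers in register $0$. Each of the following stages takes expected time at most $1$.

1. Accept $W-1$ of the writers, one after another and with any $z$. Each register has rate $M2^{-R}=W$.
2. Accept the last writer so that the checksum is below $2^R$. There are $2^R$ suitable values of $z$, of total rate $1$.
3. Accept $R/2$ readers with distinct indices and the right bits. Suitable readers always arrive at rate at least $R/2$.
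4. Accept the required helpers. There are at most $K'$ of them, and each has rate $K'$.

**An uninformed agent needs much longer.** Let

$$m=\Big\lfloor\frac{q\log B}{4\log Q}\Big\rfloor,\qquad t^*=\frac m{16R}\le d^2 .$$

Let $t_W$ be the time at which the algorithm accepts its $W$-th writer, and let $v$ be its word at that time. Consider four events, with probabilities taken over $\omega$ as well.

(a) *More than $m$ readers arrive by time $t^*$.* By Markov's inequality, this has probability at most $2Rt^*/m=1/8$.

(b) *The time $t_W$ precedes the arrival of the $(m+1)$-th reader, and $v=\omega$.* Condition on the algorithm's randomness and on the whole stream except the coordinates $c$ of the readers. These data are independent of $\omega$. A word completed before the $(m+1)$-th reader is then a function of the first $m$ values of $c$. It takes at most $Q^{2m}\le B^{q/2}$ values, so the event has probability at most $B^{-q/2}$.

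(c) *We have $t_W\le t^*$ and $v\ne\omega$, and a reader with $g(v)=g(\omega)$ arrives in $(t_W,t^*]$.* By (3) and the strong Markov property at $t_W$, this has probability at most $2Rd^{-4}t^*=o(1)$.

(d) *By time $t^*$, while the algorithm holds $W-1$ writers and $R/2$ readers of distinct indices, a writer arrives whose acceptance would satisfy (V2).* In such a state, only $2^{R/2}$ values of $z$ are suitable. Suitable writers arrive at rate $(q+1)2^{-R/2}\le d^{-4}$, so the event has probability at most $d^{-2}$.

Suppose the algorithm completes an acceptable committee by time $t^*$. Its writers and readers are then valid. If it accepted all its readers before $t_W$, then (d) occurs. Otherwise it accepted a reader after $t_W$, and (V3) gives $g(v)=g(\omega)$ for that reader. In this case (c) occurs if $v\ne\omega$, and (a) or (b) occurs if $v=\omega$.

For large $d$, the algorithm therefore finishes by time $t^*$ with probability at most $1/2$. For some $\omega$, its expected time is at least $t^*/2$. The price of ignorance is at least

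$$\frac{t^*}{8}=\Omega\Big(\frac{d\log B}{\log^2d}\Big)=\Omega\Big(\frac{d\min\{d,\log K\}}{\log^2d}\Big).\qquad∎$$

### B.7 Proof of Theorem 1

For $d$ binary features, $\tilde d=d$ and $|\mathcal X|=2^d$, so Theorem 3 gives the upper bound.

For large $d$, the lower bound is Theorem 5 when $K\ge d^6$. When $K<d^6$ it follows from Theorem 4, because then $d\log K/\log^2d\le6d/\log d$. For bounded $d$ it follows from $\mathrm{PoI}(d,K)\ge1$, after decreasing $c$.

For $K=2$, combine Theorem 4 with Theorem 2 for $N=2^d+2$. ∎
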